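\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Quantized Average Consensus with Transmission Stopping:\\
A Counterexample to the Polynomial Time Bound\\
and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rikos, Hadjicostis and Johansson proposed an event-triggered algorithm in which the nodes of a fixed, strongly connected digraph compute the exact average of their integer initial values and then stop transmitting. Their main theorem bounds the convergence time by $n^2+(n-1)m^2$, for $n$ nodes and $m$ edges. We show that this bound is false, so the theorem cannot be proved as stated. For certain digraphs and admissible transmission orders the algorithm needs exponentially many steps, and $26$ nodes suffice to violate the bound. We also give a short proof of a corrected theorem. On every fixed, strongly connected digraph, and for all transmission orders, the exact average is reached and transmissions stop within $n^2+\frac{\kappa}{2}(n-1)m^2$ steps. Here $\kappa$ is the ratio of the largest to the smallest stationary edge probability of the simple random walk. The original bound follows whenever $\kappa\le2$, in particular on all Eulerian digraphs. On our counterexamples the corrected bound is tight up to a factor polynomial in $n$.
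\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Wireless nodes that run on batteries benefit from protocols that use short messages and eventually fall silent. To size a battery for such a protocol, a designer needs a worst-case bound on how long it runs. This paper concerns such a bound for average consensus over directed networks.

In the mass summation approach of Rikos and Hadjicostis \cite{RH}, partial sums of the initial values travel through the network and are added when they meet. In the deterministic versions, each node serves its outgoing edges in round-robin order. The algorithm of Rikos, Hadjicostis and Johansson \cite{RHJ} keeps the largest partial sum in place and broadcasts its value while the smaller ones move. Theorem~1 of \cite{RHJ} asserts that, on any strongly connected digraph with $n$ nodes and $m$ edges, the exact average is reached within
\begin{equation}\label{eq:claimed}
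n^2+(n-1)m^2
\end{equation}
steps, after which transmissions stop.\footnote{All references to \cite{RHJ} concern the arXiv text. We have not compared it with the journal version \cite{RHJjournal}.} The argument uses two lemmas, an analysis of successive merging scenarios, and an estimate drawn from earlier work, by which a moving partial sum visits every node within $m^2$ steps. The convergence proof in \cite{RHJprivacy} refers back to this argument, and we know of no independent one.

Round-robin forwarding has been studied separately under the names \emph{rotor-router walk} and \emph{edge counting}. Koenig and Simmons \cite{KS} showed that a single walk reaches its target in polynomial time on Eulerian digraphs, but can take exponential time on chains whose edges lead back to the start. Yanovski, Wagner and Bruckstein \cite{YWB} and Dereniowski et al.\ \cite{DKPU} analyzed several simultaneous walks on undirected graphs by comparing the numbers of traversals of different edges. The relation between rotor walks and stationary distributions is developed in \cite{HP,Pham}. These results cast doubt on the $m^2$ estimate. They do not by themselves decide \eqref{eq:claimed}, because the algorithm starts with a partial sum at every node, and these sums can wait and merge.

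\subsection{Main Contributions}

The main theorem of \cite{RHJ} is false at full strength. We prove its convergence and stopping assertions on all fixed, strongly connected digraphs, and we correct its time bound.
\begin{itemize}
\item We prove exact convergence and transmission stopping within $n^2+\frac{\kappa}{2}(n-1)m^2$ steps, for all integer initial values and all transmission orders (Theorem~\ref{thm:upper}). The parameter $\kappa\ge1$ depends only on the digraph. This gives \eqref{eq:claimed} when $\kappa\le2$, which covers Eulerian digraphs and hence networks with bidirectional links.
\item For every even $n\ge6$, we construct a digraph, initial values and transmission orders for which no node has the average during the first $3^{n/2-2}$ steps (Theorem~\ref{thm:lower}). This refutes \eqref{eq:claimed}, as well as the transmission and computation bounds in Theorems~2 and~3 of \cite{RHJ}.
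\end{itemize}
The proof of Theorem~\ref{thm:upper} has one lemma and does not track which partial sums merge. Its only external ingredient is the stationary distribution of a finite irreducible Markov chain.

Several ideas are borrowed. The notions of leading and follower masses, and the plan of bounding the time between merges, come from \cite{RHJ}. Counting traversals across a cut is a standard rotor-router technique (cf.\ \cite{YWB,DKPU}), which we apply with stationary weights. Each half of our counterexample is a variant of the reset chain of \cite{KS}. We join two such chains so that the lower bound holds however the partial sums wait or merge.

\subsection{Paper Organization}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:algorithm} recalls the algorithm and proves the corrected theorem. Section~\ref{sec:lower} gives the counterexample, and Section~\ref{sec:conclusions} concludes.

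\section{NOTATION AND BACKGROUND}\label{sec:notation}

Pairs of integers are added componentwise and compared lexicographically. Thus $(z,y)<(z',y')$ if $z<z'$, or if $z=z'$ and $y<y'$.

\subsection{Graph-Theoretic Notions}

Throughout, $\mathcal G_d=(\mathcal V,\mathcal E)$ is a fixed, strongly connected digraph without self-edges, with $n\ge2$ nodes and $m$ edges. Node $v_j$ has in-neighbor set $\mathcal N_j^-$, in-degree $\mathcal D_j^-$ and out-degree $\mathcal D_j^+$. The digraph is \emph{Eulerian} if $\mathcal D_j^-=\mathcal D_j^+$ for all $j$. The \emph{tail} of an edge is its transmitting node.

A finite irreducible Markov chain has a unique stationary distribution, and all its entries are positive \cite[Chapter~1]{LP}. Let $\pi$ be this distribution for the simple random walk on $\mathcal G_d$. Choose $w_j$ proportional to $\pi_j/\mathcal D_j^+$, scaled so that $\min_j w_j=1$, and define
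\[
\kappa=\max_j w_j .
\]
Stationarity of $\pi$ says that
\begin{equation}\label{eq:balance}
\mathcal D_j^+w_j=\sum_{v_i\in\mathcal N_j^-}w_i\qquad\text{for all }v_j\in\mathcal V .
\end{equation}
Give each edge $e$ with tail $v_j$ the weight $w_e=w_j\in[1,\kappa]$. Summing \eqref{eq:balance} over a set $S\subseteq\mathcal V$ and cancelling the edges inside $S$ gives
\begin{equation}\label{eq:cut}
\sum_{e\text{ leaving }S}w_e=\sum_{e\text{ entering }S}w_e .
\end{equation}

By \eqref{eq:balance}, $\kappa=1$ exactly when $\mathcal G_d$ is Eulerian. In general, \eqref{eq:balance} gives $w_i\le\mathcal D_j^+w_j$ for $v_i\in\mathcal N_j^-$. Hence $\kappa\le(\max_j\mathcal D_j^+)^{D}$, where $D$ is the diameter.

\subsection{Node Operation}

At time step $k$, node $v_j$ stores a pair $\mu_j[k]=(z_j[k],y_j[k])$ and a \emph{state} $s_j[k]=(z_j^s[k],y_j^s[k])$. Its estimate of the average is $q_j^s[k]=y_j^s[k]/z_j^s[k]$. We call $\mu_j[k]$ a \emph{mass} if it is not $(0,0)$. A mass $(z,y)$ records the sum $y$ of $z\ge1$ initial values.

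A node can \emph{broadcast} to all its out-neighbors or \emph{unicast} to one of them. It fixes an arbitrary order of its outgoing edges, and its unicasts cycle through this order, starting with the first edge. Consequently, in any time interval, the numbers of unicasts on two edges with the same tail differ by at most one.

\section{PROBLEM FORMULATION}\label{sec:problem}

Each node starts with a value $y_j[0]\in\mathbb Z$. Put $Y=\sum_j y_j[0]$ and $q=Y/n$. An execution has \emph{terminated by step $k_0$} if there is a positive integer $\alpha$ such that, at every step $k\ge k_0$, no node transmits and
\begin{equation}\label{eq:goal}
s_j[k]=(n/\alpha,\;Y/\alpha)\qquad\text{for all }v_j\in\mathcal V .
\end{equation}
In particular, every estimate then equals $q$. As in the convergence analysis of \cite{RHJ}, we seek one time by which both consensus and stopping have occurred.

\section{EVENT-TRIGGERED ALGORITHM AND CORRECTED CONVERGENCE BOUND}\label{sec:algorithm}

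\subsection{The Event-Triggered Algorithm}

In pair notation, the algorithm of \cite{RHJ} reads as follows.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1} (Rikos, Hadjicostis and Johansson \cite{RHJ})
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} $\mu_j[0]=s_j[0]=(1,y_j[0])$ for every node $v_j$.

\noindent\textbf{Iteration:} At step $k\ge0$, every node $v_j$ acts as follows.
\begin{enumerate}
\item If $k=0$ or $s_j[k]\ne s_j[k-1]$, it broadcasts $s_j[k]$.
\item If it holds a mass and $\mu_j[k]<s_j[k]$, it gives up this mass and unicasts it along its next outgoing edge.
\item It sets $\mu_j[k+1]$ to the sum of the mass it kept, if any, and the masses just sent to it.
\item It sets $s_j[k+1]$ to the largest of $s_j[k]$, $\mu_j[k+1]$ and the states just broadcast to it.
\end{enumerate}
\hrule\medskip

\begin{remark}
Item~4 combines Event Trigger Conditions~1 and~2 of \cite{RHJ}, and the test in item~2 is Event Trigger Conditions~3. In \cite{RHJ}, a node that receives nothing skips the tests. This makes no difference, because after item~2 a node holds either no mass or a mass equal to its state. Iteration $k$ of \cite{RHJ} consists of items~3 and~4 of step $k$ and items~1 and~2 of step $k+1$. Our variables are indexed as in Table~1 of that paper.
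\end{remark}

\subsection{Deterministic Convergence Analysis}

\emph{Setup:} We use three immediate properties of Algorithm~1.
\begin{itemize}
\item[(P1)] Masses move and merge but never split. So their sum is always $(n,Y)$, their number never increases, and the largest mass never decreases.
\item[(P2)] We have $s_j[k]\ge\mu_j[k]$, and $s_j[k]$ is a copy of a mass held by some node at step $k$ or earlier.
\item[(P3)] States never decrease and every new state is broadcast. So $s_j[k+1]\ge s_i[k]$ for $v_i\in\mathcal N_j^-\cup\{v_j\}$.
\end{itemize}
The lemma below limits how long masses can keep moving while one node sends none.

\begin{lemma}\label{lem:gap}
Suppose that the unicasts of $T$ consecutive time steps form $t\ge1$ walks of length $T$, and that some node performs none of these unicasts. Then $T\le\kappa m^2/2$.
\end{lemma}

\begin{proof}
Let $f_e$ count the unicasts on edge $e$ during these steps, and call $f_e/w_e$ the \emph{load} of $e$. Some edge is unused, so the sorted loads are $0=g_1\le g_2\le\dots\le g_m$. We claim that $g_{i+1}-g_i\le t$ for all $i<m$.

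Suppose that $g_{i+1}-g_i>t$. Call an edge \emph{heavy} if its load is at least $g_{i+1}$, and \emph{light} otherwise. Loads of edges with the same tail differ by at most $1\le t$, so no node is the tail of edges of both kinds. Hence the tails of the heavy edges form a nonempty proper subset $S$ of $\mathcal V$, all edges leaving $S$ are heavy, and all edges entering $S$ are light. By \eqref{eq:cut} these two edge sets have the same total weight $c$, and $c\ge1$ by strong connectivity. Therefore
\[
\sum_{e\text{ leaving }S}f_e-\sum_{e\text{ entering }S}f_e\;\ge\;c\,(g_{i+1}-g_i)\;>\;t .
\]
But each of the $t$ walks leaves $S$ at most once more than it enters $S$. This contradiction proves the claim.

Thus $g_i\le(i-1)t$, and $tT=\sum_e f_e\le\kappa\sum_i g_i\le\kappa t m^2/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
On every fixed, strongly connected digraph, for all integer initial values and all transmission orders, Algorithm~1 has terminated by some step
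\[
k_0\le n^2+\frac{\kappa}{2}\,(n-1)\,m^2 .
\]
In particular, the bound \eqref{eq:claimed} holds if $\kappa\le2$, and hence on Eulerian digraphs.
\end{theorem}

\begin{proof}
Divide time into \emph{phases}, the maximal intervals on which the number of masses is constant. By (P1) there are at most $n$ phases, and within a phase the masses keep their values.

Consider a phase that starts at step $a$. Let $M$ be its largest mass, and let $t$ be the number of \emph{followers}, that is, masses smaller than $M$. By (P1) and (P2), no state exceeds $M$ during the phase. So a node holding $M$ has state $M$ and does not unicast during the phase. By (P3), all states equal $M$ at every step $k\ge a+n-1$ of the phase. At each such step, the masses sent are exactly the $t$ followers.

If $t\ge1$, Lemma~\ref{lem:gap} applies to the walks of the followers, and the phase has at most $n-1+\kappa m^2/2$ steps. If $t=0$, no mass is sent and the phase never ends.

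The last phase, being infinite, therefore has $t=0$, and it starts at a step $a\le(n-1)(n-1+\kappa m^2/2)$. If it has $\alpha$ masses, then $\alpha M=(n,Y)$ by (P1). So \eqref{eq:goal} holds from step $a+n-1$ on, and there is neither a unicast nor a broadcast from step $k_0=a+n$ on. Since $(n-1)^2+n\le n^2$, the bound follows.
\end{proof}

\begin{remark}
For termination without a time bound, neither the weights nor Lemma~\ref{lem:gap} is needed. Suppose the last phase had a follower. The set of nodes that unicast infinitely often would be nonempty. Since forwarding is round-robin and no merge occurs, this set would contain all out-neighbors of its members. It would thus contain a node holding $M$, which is impossible.
\end{remark}

\section{LOWER BOUNDS ON TIME STEPS AND TRANSMISSIONS}\label{sec:lower}

We now show that no polynomial in $n$ and $m$ bounds the convergence time for all strongly connected digraphs and all transmission orders.

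\begin{theorem}\label{thm:lower}
For every integer $r\ge3$ there are a strongly connected digraph with $n=2r$ nodes and $m=6r-6$ edges, initial values in $\{0,1\}$ with average $q=1/2$, and transmission orders, such that Algorithm~1 gives
\[
q_j^s[k]\in\{0,1\}\qquad\text{for all }v_j\in\mathcal V\text{ and all }k\le3^{r-2}.
\]
Moreover, some node performs more than $3^{r-2}$ unicasts before any estimate equals $q$.
\end{theorem}

\begin{proof}
Take nodes $a_1,\dots,a_r$ with initial value $0$ and nodes $b_1,\dots,b_r$ with initial value $1$. Write $a_{r+1}=b_1$ and $b_{r+1}=a_1$. The out-neighbors of the $a$-nodes, in transmission order, are
\[
a_1:\ (a_2),\qquad a_2:\ (a_1,a_3),\qquad a_i:\ (a_1,a_2,a_{i+1})\quad\text{for }3\le i\le r .
\]
The $b$-nodes have the same lists with $b$ in place of $a$. There are $2(3r-3)$ edges, and the cycle $a_1,\dots,a_r,b_1,\dots,b_r,a_1$ makes the digraph strongly connected. The only edges between the two halves are $a_r\to b_1$ and $b_r\to a_1$.

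Let $K$ be the first step at which a mass is sent along one of these two edges. Up to and including step $K$, every mass sums initial values from a single half, so it has the form $(z,0)$ or $(z,z)$. By (P2), all estimates lie in $\{0,1\}$ for $k\le K$. In particular, $K$ is finite by Theorem~\ref{thm:upper}.

The following count applies equally to both halves, so assume that $a_r$ sends a mass to $b_1$ at step $K$. Let $F_i$ be the number of masses sent from $a_i$ to $a_{i+1}$ up to and including step $K$. Then $F_r=1$.

Let $3\le i\le r$. Node $a_i$ has performed at least $3F_i$ unicasts, because $a_{i+1}$ is last in its order. It has performed at most $1+F_{i-1}$, because it starts with one mass and its only in-neighbor is $a_{i-1}$. Hence $F_{i-1}\ge3F_i-1$, or equivalently
\[
2F_{i-1}-1\ge3\,(2F_i-1).
\]
It follows that $2F_2-1\ge3^{r-2}$. Since $a_3$ is last in the order of $a_2$, node $a_2$ has performed at least $2F_2>3^{r-2}$ unicasts. It performs at most one per step and none at step $0$, so $K>3^{r-2}$.
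\end{proof}

\begin{example}\label{ex:26}
Take $r=13$. Then $n=26$, $m=72$, the maximum in-degree is $\mathcal D^-_{\max}=13$, and $3^{r-2}=177147$. Every unicast follows an evaluation of the trigger conditions, which \cite{RHJ} counts as a computation. Theorem~\ref{thm:lower} therefore contradicts each of the following bounds.
\begin{center}
\small
\begin{tabular}{|l|l|c|}
\hline
Quantity & Upper bound stated in \cite{RHJ} & Actual value\\
\hline
Time steps & $n^2+(n-1)m^2=130276$ & $>177147$\\
Transmissions of the busiest node & $n+(n-1)m=1826$ & $>177147$\\
Computations of the busiest node & $1+(n-1)(m+1+\mathcal D^-_{\max})=2151$ & $>177147$\\
\hline
\end{tabular}
\end{center}
\end{example}

The step that fails in \cite{RHJ} is the $m^2$ estimate on the travel time of a follower. Wherever that estimate is valid, it can replace Lemma~\ref{lem:gap} in the proof of Theorem~\ref{thm:upper}, and \eqref{eq:claimed} follows. So it is invalid in Example~\ref{ex:26}.

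The total energy estimate in Section~6 of \cite{RHJ} is derived from the last two bounds in the table and also needs revision. With $k_0$ as in Theorem~\ref{thm:upper}, each node performs at most $2k_0$ transmissions and $k_0+1$ computations, counting initialization.

\begin{remark}
On the digraphs of Theorem~\ref{thm:lower}, equation \eqref{eq:balance} is solved by giving $a_i$ and $b_i$ the weight $3^{r-i}$ for $2\le i\le r$, and giving $a_1$ and $b_1$ the weight $(3^{r-1}+1)/2$. Thus $\kappa=(3^{r-1}+1)/2$, and the execution above takes more than $2\kappa/3$ steps. On these instances Theorem~\ref{thm:upper} is tight up to a factor $O(n^3)$, while $\kappa$ grows exponentially in $n$.
\end{remark}

\begin{remark}
The count in Theorem~\ref{thm:lower} does not depend on when a node decides to send its mass. It needs only that masses are never split, that states are copies of masses, and that each node unicasts in round-robin order at most once per step. Up to a shift of one step, it therefore also applies to Algorithm~2 of \cite{RH}. The bound $nm^2$ quoted for that algorithm in \cite{RCJH} equals $134784$ in Example~\ref{ex:26}, so it fails as well.
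\end{remark}

\section{CONCLUSIONS}\label{sec:conclusions}

The algorithm of \cite{RHJ} computes the exact average and stops on every fixed, strongly connected digraph. One cut argument bounds its running time by $n^2+\frac{\kappa}{2}(n-1)m^2$. The originally stated bound holds when $\kappa\le2$ and is false in general.

Our lower bound uses unfavorable transmission orders, which the algorithm permits. It does not address orders chosen with knowledge of the whole digraph. For arbitrary orders, it shows that changing only the times at which masses are sent cannot restore a polynomial bound.

\end{document}
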